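# Stabilizing nD systems by controllers with integer coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which stabilizable multidimensional ($n$D) systems admit an *integral* stabilizing controller: one whose numerator has rational coefficients and whose denominator has integer coefficients and constant term 1. Such a controller can be run without rounding. It is known to exist for every causal scalar 1D plant. We show that this fails for 2D plants, and we solve the problem for causal plants with one output or one input, in any number of variables. The only obstructions are winding numbers of the denominator of the plant along certain loops. These loops consist of monomial arcs that lie, with their Galois conjugates, in the zero set of the plant. When the plant has rational coefficients, finitely many loops suffice, which gives an effective test. For matrix plants of full rank we prove a sufficient condition.

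## 1. Introduction

Let $z=(z_1,\dots,z_n)$, and let $\overline{\mathbb U}^n$ be the closed unit polydisc. A polynomial is *stable* if it has no zero in $\overline{\mathbb U}^n$. A plant $P\in\mathbb R(z)^{q\times r}$ is *causal* if it is regular at the origin. A controller $C\in\mathbb R(z)^{r\times q}$ *stabilizes* $P$ if the closed-loop matrix
$$\begin{pmatrix}I_q\\ C\end{pmatrix}(I_q-PC)^{-1}\,(I_q\ \ P)$$
exists and its entries have stable denominators. A causal plant is stabilizable exactly when there are real polynomial matrices $D,N$ with
$$P=D^{-1}N,\qquad D(0)=I_q,\qquad \operatorname{rank}\,(D\ \ N)=q\ \text{ on }\overline{\mathbb U}^n \tag{1}$$
(Lin (1998); Quadrat (2006)). We assume (1) throughout.

For $q=1$, the rank condition says that the ideal $\langle D,N_1,\dots,N_r\rangle$ has no zero in $\overline{\mathbb U}^n$. By the polydisc Nullstellensatz (Bridges et al. (2004)), this ideal contains a stable polynomial $s=Dx-NY$, and then $Y/x$ stabilizes $P$. For zero-dimensional ideals over $\mathbb Q$, Bouzidi, Cluzeau, Moroz and Quadrat (2018) compute $s$ and its cofactors exactly, with rational coefficients.

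A controller that is computed exactly still cannot be *run* exactly in fixed-point arithmetic, because each step of its recursion divides by $x(0)$. This suggests passing from $\mathbb Q$ to $\mathbb Z$. We call $C$ *integral* if
$$C=Y/x,\qquad Y\in\mathbb Q[z]^{r\times q},\qquad x\in\mathbb Z[z],\qquad x(0)=1 .$$
Up to one output gain, such a controller maps integer signals to integer signals using additions and multiplications only. **Which stabilizable $n$D plants have an integral stabilizing controller?**

In one variable, the same constraint on the denominator arises in encrypted control. Lee, Lee and Kim (2025) proved that it can be met for every causal single-input single-output plant. Their proof works with the finitely many zeros of the plant. We know of no earlier result for $n\ge2$, where the zero set usually has positive dimension.

Our first contribution is a necessary and sufficient condition for plants with one output, for every $n$ (Theorem 5). Transposition gives the case of one input. The condition is decidable for rational coefficients, and it fails for an explicit 2D plant with a zero-dimensional ideal.

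Our second contribution is the construction behind sufficiency, which also applies to matrices (Theorem 8). It gives an integral controller for every plant (1) whose transmission zeros contain no monomial curve through the origin (Corollary 12). We obtain no bound on the order of the controller, and no complete criterion when $q,r\ge2$.

Several ideas come from earlier work. Winding numbers on the zero set govern stabilization by *stable* controllers (Shankar (1994); Ying (1998)). We use Frobenius congruences as Dobrowolski (1979), Bombieri and Zannier (1995) and Schmidt (1996) did for heights. Rounding a highly divisible power is due to Fekete and Szegő (1955), and making a power series integral by multiplicative corrections goes back to Harbater (1984). In approximation by integer polynomials (Ferguson (1980)), obstructions sit on the common zeros of the small integer polynomials. Here that set may have positive dimension, and the main task is to identify the part of it that obstructs stabilization.

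Section 2 introduces the relevant algebraic sets. Section 3 gives the test, Section 4 constructs the controllers, and Section 5 contains examples.

## 2. Preliminaries on zero sets and staircases

Products and powers of points of $\mathbb C^n$ are taken coordinatewise. The *support* of a point is the set of indices of its nonzero coordinates. A point $\zeta$ is *special* if each coordinate is zero or a root of unity. Its *order* is the least $k\ge1$ with $\zeta^k\in\{0,1\}^n$. For an algebraic set $B$, put $K_B=B\cap\overline{\mathbb U}^n$.

Let
$$V=\{0\}\cup\{z\in\mathbb C^n:\operatorname{rank}N(z)<q\}.$$
Write each of finitely many real equations of $V$ as $\sum_i\omega_ig_i$, with $g_i\in\mathbb Z[z]$ and real numbers $\omega_i$ linearly independent over $\mathbb Q$. Let $W$ be the common zero set of all the $g_i$ so obtained. It is the largest algebraic subset of $V$ defined over $\mathbb Q$, and it contains $0$. If $N$ has rational coefficients, then $W=V$.

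Fix positive integers $d,H$ such that each $g_i$ has degree at most $d$ in each variable, and the absolute values of its coefficients sum to at most $H$. Put $\nu=H!$.

**Definition 1.** A *type* $\tau$ is an ordered partition $(A_1,\dots,A_m)$ of $\{1,\dots,n\}$ together with positive integers $a_1,\dots,a_n$. The *staircase* $\gamma_{\tau,z}$ is the path from $0$ to $z$ made of $m$ legs. On the $i$-th leg, for $t\in[0,1]$, the $j$-th coordinate is
$$z_j\ \text{ if } j\in A_1\cup\dots\cup A_{i-1},\qquad z_jt^{a_j}\ \text{ if } j\in A_i,\qquad 0\ \text{ otherwise}.$$
We put $W_\tau=\{z:\gamma_{\tau,z}\subset W\}$.

Expanding in $t$ shows that $W_\tau$ is defined by certain sums of terms of the $g_i$. These sums depend only on the partition and on which of the forms $a\cdot\alpha$, $\alpha\in\mathbb Z^n\cap[-d,d]^n$, vanish. Hence linear programming yields a finite set $\mathcal T$ of types that realizes every set $W_\tau$.

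For an algebraic set $B$ defined over $\mathbb Q$, put
$$B^*=\{z: z^{1+j\nu}\in B\text{ for all }j\ge0\}.$$
This is an algebraic subset of $B$, defined over $\mathbb Q$ and preserved by the maps $z\mapsto z^{1+j\nu}$. For a point $z$ with support $S$, let $\Lambda_z=\{\alpha\in\mathbb Z^S:z^{\nu\alpha}=1\}$.

**Lemma 2.** *Let $B$ be defined by rational polynomials of degree at most $d$ in each variable, and let $z\in B^*$.*

1. *If $w\in(\mathbb C^\times)^n$ and $w^\alpha=1$ for all $\alpha\in\Lambda_z\cap[-d,d]^n$, then $wz\in B^*$.*
2. *If $z\in\overline{\mathbb U}^n$, a path in $K_{B^*}$ joins $z$ to a special point with the same support and of order at most $\nu\,n!\,d^n$.*

*Proof.* (1) Let $g$ be an equation of $B$. Discard the monomials that vanish at $z$. Group the others according to the value $\lambda$ of $z^{\nu\alpha}$, obtaining polynomials $g_\lambda$. Then
$$0=g(z^{1+j\nu})=\sum_\lambda\lambda^jg_\lambda(z)\qquad(j\ge0),$$
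so every $g_\lambda(z)$ vanishes, by Vandermonde's determinant. All monomials of $g_\lambda$ take the same value $w_\lambda$ at $w$. Thus $g((wz)^{1+j\nu})=\sum_\lambda w_\lambda^{1+j\nu}\lambda^jg_\lambda(z)=0$.

(2) On the support, write $z_j=\exp(-\eta_j+2\pi i\xi_j)$ with $\eta_j\ge0$. Every $\alpha\in\Lambda_z$ satisfies $\alpha\cdot\eta=0$ and $\nu\alpha\cdot\xi\in\mathbb Z$. The linear system
$$\alpha\cdot\xi'=\alpha\cdot\xi\qquad(\alpha\in\Lambda_z\cap[-d,d]^n)$$
is consistent. By Cramer's rule it has a rational solution $\xi'$ with common denominator at most $\nu\,n!\,d^n$. Apply (1) with $w_j=\exp(t\eta_j+2\pi it(\xi_j'-\xi_j))$ for $0\le t\le1$. ∎

The set that will carry the obstruction is
$$Z=\bigcup_{\tau\in\mathcal T}W_\tau^* .$$
It is algebraic over $\mathbb Q$, it is preserved by the maps $z\mapsto z^{1+j\nu}$, and $0\in Z\subset W^*$. Let $I(Z)\subset\mathbb Q[z]$ be its ideal.

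For a polynomial $g=\sum c_\alpha z^\alpha$ and a point $z\in\overline{\mathbb U}^n$, put
$$g^\sharp(z)=\lim_{k\to\infty}\frac1k\sum_{j<k}g(z^{1+j\nu})=\sum_{\alpha\in\Lambda_z}c_\alpha z^\alpha. \tag{2}$$
The function $g^\sharp$ takes finitely many values, since each $z^\alpha$ in the last sum is a $\nu$-th root of unity.

**Lemma 3.** *If $z\in K_{W^*}$ and $g^\sharp(z)=0$ for all $g\in I(Z)$, then $z\in Z$.*

*Proof.* Let $S$ be the support of $z$. By the theorem of Tucker (1956), a subspace of $\mathbb Q^S$ and its orthogonal complement contain nonnegative vectors with complementary supports. So there are nonnegative integer vectors $\beta\in\Lambda_z$ and $a\perp\Lambda_z$, with supports $A$ and $S\setminus A$. Every nonnegative vector of $\Lambda_z$ is then supported in $A$. Let $z'$ be obtained from $z$ by setting the coordinates outside $A$ to zero.

Let $g=\sum c_\alpha z^\alpha\in I(Z)$ and $\delta\in\mathbb N^A$. Choose $k$ with $k\beta-\delta\ge0$. Apply the hypothesis to the product of $g$ with the monomial of exponent $k\beta-\delta$. This gives
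$$\sum_{\alpha\in\mathbb N^A,\ \alpha-\delta\in\Lambda_z}c_\alpha z^\alpha=0 .$$
Summing over the classes of $\delta$ modulo $\Lambda_z$ yields $g(z')=0$. Hence $z'\in W_\tau^*$ for some $\tau$.

Set $a_j=1$ for $j\notin S$, and write $t^a=(t^{a_1},\dots,t^{a_n})$. By Lemma 2, $t^az\in W^*$ for $t\ne0$, and so also for $t=0$. Form a type $\tau'$ by restricting $\tau$ to $A$ and appending the complement of $A$ with the weights $a_j$, omitting empty blocks.

Let $k\in1+\nu\mathbb N$. Up to constant legs, $\gamma_{\tau',z^k}$ consists of $\gamma_{\tau,z'^k}$ followed by the arc $t\mapsto(t^{a/k}z)^k$. Both lie in $W$. Thus $z\in W_{\tau'}^*\subset Z$. ∎

For a compact set $K$ invariant under conjugation, let $\mathcal O(K)$ be the ring of functions holomorphic near $K$ with $F(\bar z)=\overline{F(z)}$. Write $\mathcal O=\mathcal O(\overline{\mathbb U}^n)$.

**Lemma 4.** *Let $J\subset\mathbb R[z]$ be an ideal with zero set $B$. Write $F\equiv G$ if the germ of $F-G$ at each point of $K_B$ lies in the ideal generated by $J$. Then every element of $\mathcal O(K_B)$ is congruent to an element of $\mathcal O$. If $F\in\mathcal O$ and $F\equiv0$, then $F\in J\mathcal O$.*

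This is Cartan's Theorem B (Gunning and Rossi (1965)) on an open polydisc of radius slightly larger than 1, followed by averaging $F(z)$ with $\overline{F(\bar z)}$.

## 3. An effective test for integral stabilizability

In this section $q=1$. By (1), $D$ has no zero on $K_W$.

**Theorem 5.** *For a plant (1) with one output, the following are equivalent.*

(a) *$P$ has an integral stabilizing controller.*

(b) *Any two staircases $\gamma,\gamma'\subset W$ ending at the same special point satisfy*
$$\int_\gamma\frac{dD}{D}=\int_{\gamma'}\frac{dD}{D}. \tag{3}$$

(c) *Condition (b) holds for staircases whose types are in $\mathcal T$ and whose endpoint has order at most $\nu\,n!\,d^n$.*

*When these conditions hold, the controller can be chosen with $C(0)=0$.*

Clearly (b) implies (c). We prove here that (a) implies (b). The remaining implication is completed in Section 4.

*Proof of (a) ⇒ (b).* Let $Y/x$ be integral and stabilizing. By Gauss's lemma, we may cancel common factors of $x,Y_1,\dots,Y_r$ while keeping $x\in\mathbb Z[z]$ and $x(0)=1$. Put $s=Dx-NY$. The closed-loop matrix is
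$$\frac1s\begin{pmatrix}x\\Y\end{pmatrix}(D\ \ N).$$
An irreducible factor of $s$ with a zero in $\overline{\mathbb U}^n$ would divide all entries of $(x,Y)$ or all entries of $(D,N)$. Both are impossible, so $s$ is stable.

Let $\gamma\subset W$ be a staircase ending at a special point. We claim that $x=1$ on $\gamma$. Suppose that $x=1$ at the start of a nonconstant leg $\varphi$. The map $\varphi$ is polynomial in $t$, with cyclotomic integers as coefficients.

Since $W$ is defined over $\mathbb Q$, every Galois conjugate $\varphi^\sigma$ maps the closed unit disc into $K_W$. We have $N\circ\varphi^\sigma=0$, so $x\circ\varphi^\sigma$ divides $s\circ\varphi^\sigma$ and has no zero in that disc. The product $\prod_\sigma x\circ\varphi^\sigma$ lies in $\mathbb Z[t]$ and has constant term 1. If it were nonconstant, its leading coefficient would have modulus strictly between 0 and 1. Hence $x\circ\varphi=1$, and the claim follows by induction on the legs.

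Thus $D=s$ on every nonconstant such staircase. Since $s$ has a holomorphic logarithm near $\overline{\mathbb U}^n$, the integral in (3) depends only on the endpoint. ∎

The next lemma is the first step of the converse.

**Lemma 6.** *If (c) holds, then $D=e^L$ for some $L\in\mathcal O(K_Z)$.*

*Proof.* For $\tau\in\mathcal T$ and $z\in K_{W_\tau^*}$, put $L_\tau(z)=\int_{\gamma_{\tau,z}}dD/D$. This is a continuous logarithm of $D$ that commutes with conjugation.

The difference $L_\tau-L_{\tau'}$ is locally constant on $K_{(W_\tau\cap W_{\tau'})^*}$. By Lemma 2 and (c), it vanishes. So the $L_\tau$ glue to a continuous function on $K_Z$.

Extend this function to a continuous function $L_0$ on $\mathbb C^n$ that commutes with conjugation. Near $K_Z$, the function $L=L_0+\operatorname{Log}(De^{-L_0})$ is a continuous logarithm of $D$. It is therefore holomorphic. ∎

For rational coefficients, condition (c) gives the following test. The winding numbers can be computed exactly with Sturm sequences, since the legs are polynomial paths with algebraic coefficients.

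> **Algorithm 1: `HasIntegralController`**
>
> **Input:** $D,N$ over $\mathbb Q[z]$ satisfying (1), with $q=1$.
>
> **Output:** `True` if an integral stabilizing controller exists, otherwise `False`.
>
> 1. Compute $d$, $\nu$ and $\mathcal T$.
> 2. For all $\tau,\tau'\in\mathcal T$ and all special $\zeta\in W_\tau\cap W_{\tau'}$ of order at most $\nu\,n!\,d^n$, compute the winding number of $D$ along $\gamma_{\tau,\zeta}-\gamma_{\tau',\zeta}$.
> 3. Return `True` if all these numbers vanish, otherwise `False`.

## 4. An integral stabilization algorithm

Now $q$ is arbitrary. We replace $N$ by $(z_1N\ \cdots\ z_nN)$. This preserves the rank condition in (1), and $V$ becomes exactly the zero set of the $q\times q$ minors of $N$. A product $NY$ for the new matrix is a product $NY'$ for the old one, with $Y'(0)=0$.

**Definition 7.** An algebraic set $B\ni0$ defined over $\mathbb R$ is *solvable* if
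$$DX-NY=e^{L_1}\cdots e^{L_m}\quad\text{near }K_B$$
for some $X\in\mathbb Z[z]^{q\times q}$ with $X(0)=I_q$ and some matrices $Y,L_1,\dots,L_m$ over $\mathcal O(K_B)$.

Solvability passes to algebraic subsets containing $0$ and defined over $\mathbb R$. If $B$ is solvable and is the zero set of an ideal $J$, Lemma 4 lets us lift $Y$ and the $L_i$ to $\mathcal O$. This gives
$$DX-NY-U\in(J\mathcal O)^{q\times q}, \tag{4}$$
where $Y$ is over $\mathcal O$ and $U$ is a product of exponentials of matrices over $\mathcal O$.

**Theorem 8.** *If $Z$ is solvable, then $P$ has an integral stabilizing controller with $C(0)=0$.*

We shall enlarge the solvable set from $Z$ to $V$ in finitely many steps. Three lemmas are needed.

Let $T=(T_1,\dots,T_l)$ be new variables. For a matrix series $F=\sum F_{\alpha\beta}z^\alpha T^\beta$, put
$$\|F\|_{\sigma,\eta}=\sum|F_{\alpha\beta}|\,\sigma^{|\alpha|}\eta^{|\beta|},$$
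where $|F_{\alpha\beta}|$ is the sum of the absolute values of the entries. This norm is submultiplicative.

**Lemma 9.** *Let $u,F_1,\dots,F_l\in\mathcal O^{q\times q}$ and $0<\theta<1$. There is a real matrix series $\rho(z,T)$, with $\rho(z,0)=0$ and $\|\rho\|_{\sigma',\theta}<\infty$ for some $\sigma'>1$, such that*
$$\Phi=\sum_iF_iT_i+\sum_{k\ge1}\frac{\rho\,(u\rho)^{k-1}}{k!}$$
*has integer coefficients.*

*Proof.* Write $\Phi=F+\rho+Q(\rho)$, where $F=\sum F_iT_i$ and $Q$ collects the terms with $k\ge2$. Let $\rho^{(j)}$ be the part of $\rho$ of degree at most $j$ in $T$, with $\rho^{(0)}=0$. Up to degree $j$ in $T$, the series $Q(\rho)$ agrees with $Q(\rho^{(j-1)})$.

We define $\rho$ by induction on $j$. For each scalar coefficient $c$ of $F+Q(\rho^{(j-1)})$ in degree $j$, let the corresponding coefficient of $\rho$ be a nearest integer to $c$, minus $c$. Its modulus is at most $\min(\frac12,|c|)$. By construction, $\Phi$ has integer coefficients.

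Choose $\sigma>1$ such that $u$ and the $F_i$ have finite norm at radius $\sigma$. Choose $\eta\in(0,1)$ so small that, in the norm $\|\cdot\|_{\sigma,\eta}$, we have $2\|F\|\le1$ and $4\|u\|\|F\|\le1$. Whenever $\|u\|\|\rho\|\le1$, we have $\|Q(\rho)\|\le\|u\|\|\rho\|^2$. By induction,
$$\|\rho^{(j)}\|\le\|F\|+\|u\|\,\|\rho^{(j-1)}\|^2\le2\|F\|\le1 .$$
So for every $\epsilon\in(0,1)$, each entry of $\rho_{\alpha\beta}$ has modulus at most
$$\min\big(1,\sigma^{-|\alpha|}\eta^{-|\beta|}\big)\le\sigma^{-\epsilon|\alpha|}\eta^{-\epsilon|\beta|}.$$
Take $\epsilon$ with $\eta^\epsilon>\theta$, and then $1<\sigma'<\sigma^\epsilon$. ∎

**Lemma 10.** *Let $B\ni0$ be algebraic over $\mathbb R$. Let $f,h_1,\dots,h_l\in\mathbb Z[z]$ satisfy*
$$f(0)=1,\qquad h_i(0)=0,\qquad f\in\exp\mathcal O(K_B),\qquad |h_i|<|f|\ \text{ on }K_B. \tag{5}$$
*If $B\cap\{h_1=\dots=h_l=0\}$ is solvable, then so is $B$.*

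*Proof.* Apply (4) to the ideal generated by the $h_i$ and the equations of $B$. We obtain an integer polynomial matrix $X_0$ with $X_0(0)=I_q$, and matrices $R_i$ over $\mathcal O$, such that
$$DX_0-NY=U+\sum h_iR_i\quad\text{on }K_B .$$
The maximal minors of $(D\ \ N)$ have no common zero in $\overline{\mathbb U}^n$, so they generate $\mathcal O$ by Lemma 4. Cramer's rule then gives $G_1,G_2$ over $\mathcal O$ with $DG_1-NG_2=I_q$.

Choose $\theta<1$ with $|h_i|<\theta|f|$ on $K_B$. Apply Lemma 9 with $u=U^{-1}D$ and $F_i=-fG_1R_i$. Since $D\rho(u\rho)^{k-1}=U(u\rho)^k$,
$$D\Phi=-f\sum T_i(I_q+NG_2)R_i+U(e^{u\rho}-I_q).$$
Substitute $T=h/f$. All series converge uniformly near $K_B$. With $Y'=Y-G_2\sum h_iR_i$, we get
$$D(X_0+\Phi)-NY'=Ue^{u\rho}\quad\text{on }K_B .$$

Let $\Phi_M$ be the truncation of $\Phi$ to total degree at most $M$ in $(z,T)$. For large $M$, the matrix
$$E=(Ue^{u\rho})^{-1}\big(D(X_0+\Phi_M)-NY'\big),$$
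evaluated at $T=h/f$, is within $\frac12$ of $I_q$ near $K_B$. Hence it has a logarithm over $\mathcal O(K_B)$.

Finally, put $X=f^M\big(X_0+\Phi_M(z,h/f)\big)$. This is an integer polynomial matrix with $X(0)=I_q$. Near $K_B$,
$$DX-N(f^MY')=f^MUe^{u\rho}E,$$
which is a product of exponentials. ∎

**Lemma 11.** *For $B=W^*$, there are polynomials satisfying (5) such that the common zero set of the $h_i$ is $Z$.*

*Proof.* Put $K=K_{W^*}$. Let $h_1,\dots,h_l\in\mathbb Z[z]$ generate $I(Z)$, and put
$$\psi=\max(-1,\log|h_1|,\dots,\log|h_l|).$$

*Step 1: some complex polynomial $g$ vanishing on $Z$ satisfies $\operatorname{Re}g>\psi$ on $K$.* Suppose not. The real parts of the polynomials vanishing on $Z$ then form a subspace of $C(K,\mathbb R)$ that misses the open convex set $\{\phi:\phi>\psi\}$. By the Hahn–Banach theorem, some measure annihilates the subspace and is positive on that set. The set is closed under addition of nonnegative functions, so the measure is positive.

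After normalization we have a probability measure $\mu$ on $K$ such that $\int\psi\,d\mu\ge0$, and $\int g\,d\mu=0$ for every polynomial $g$ vanishing on $Z$.

Let $g\in I(Z)$. The averages $g_k$ in (2) vanish on $Z$, are uniformly bounded on $K$, and converge pointwise to $g^\sharp$. Choose a univariate polynomial $p$ with $p(0)=0$ and $p=1$ at the finitely many nonzero values of $g^\sharp$. By dominated convergence,
$$\mu\{g^\sharp\ne0\}=\lim_k\int p(g_k)\,d\mu=0 .$$
Since $I(Z)$ is countable, Lemma 3 shows that $\mu$ is carried by $Z$. But $\psi=-1$ on $Z$, a contradiction.

*Step 2: rational coefficients.* Averaging $g(z)$ with $\overline{g(\bar z)}$ makes its coefficients real. Approximating its cofactors with respect to the $h_i$ then lets us assume $g\in I(Z)$. Let $f_0=\sum_{j\le k}g^j/j!$ with $k$ large. Then $f_0\in\exp\mathcal O(K)$, and for some $\theta<1$ and $v_i\in\mathbb Q[z]$,
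$$f_0=1+\sum v_ih_i,\qquad |h_i|\le\theta|f_0|\ \text{ on }K .$$

*Step 3: integer coefficients.* Let $\kappa\ge0$ bound the degrees of the $v_i$, and let $\Delta$ be a common denominator of their coefficients. Choose $m$ such that
$$\sum_{\beta\in\mathbb N^l,\ |\beta|>m}(\kappa|\beta|+1)^n\theta^{|\beta|}<\tfrac12 .$$
Choose a positive multiple $M$ of $m!\,\Delta^m$ with $\theta^M<\frac12$. Consider
$$\Psi(z,T)=\sum_{|\beta|\le M}c_\beta(z)\,T^\beta\Big(1+\sum v_iT_i\Big)^{M-|\beta|},\qquad c_0=1 .$$
The coefficient of $T^\beta$ is $c_\beta$ plus a linear combination of the products $c_{\beta'}v^{\beta-\beta'}$ with $\beta'\le\beta$ and $\beta'\ne\beta$. By induction on $|\beta|$, we make it an integer polynomial by choosing $c_\beta$ of degree at most $\kappa|\beta|$, with coefficients in $[-\frac12,\frac12]$.

For $1\le|\beta|\le m$ we can take $c_\beta=0$, because
$$\frac{M(M-1)\cdots(M-|\beta|+1)}{\beta!}\,v^\beta\in\mathbb Z[z].$$
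Thus $f=\Psi(z,h)$ lies in $\mathbb Z[z]$, and $f(0)=1$. On $K$,
$$\Big|\frac f{f_0^M}-1\Big|\le\sum_{m<|\beta|\le M}|c_\beta|\,\theta^{|\beta|}<\tfrac12 .$$
It follows that $f\in\exp\mathcal O(K)$ and $|h_i^M|<|f|$ on $K$. The polynomials $f,h_1^M,\dots,h_l^M$ have the required properties. ∎

*Proof of Theorem 8.* By Lemmas 10 and 11, $W^*$ is solvable.

*From $W^*$ to $W$.* Let $1=k_0<k_1<\cdots$ be the positive integers prime to $\nu$, and put
$$B_j=\{z:z^{k_0},\dots,z^{k_j}\in W\}.$$
This decreasing chain of algebraic sets becomes constant. So for large $j$ the set $B_j$ lies in $W^*$ and is solvable.

Suppose that $B_{j+1}$ is solvable. Write $k_{j+1}=pk$ with $p$ prime. Then $p>H$ and $k\in\{k_0,\dots,k_j\}$. For each equation $g_i$ of $W$, the Frobenius congruence gives
$$h_i=\frac{g_i(z^{pk})-g_i(z^k)^p}{p}\in\mathbb Z[z].$$
On $B_j$ we have $h_i=g_i(z^{pk})/p$. Hence $h_i(0)=0$, the $h_i$ cut out $B_{j+1}$ in $B_j$, and $|h_i|\le H/p<1$ on $K_{B_j}$. Lemma 10 with $f=1$ shows that $B_j$ is solvable. By descending induction, $B_0=W$ is solvable.

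*From $W$ to $V$.* Let $\sum_{i=1}^m\omega_ig_i$ be one of the equations of $V$ from Section 2, and let $\epsilon>0$. By Dirichlet's theorem, infinitely many $b\in\mathbb Z^m$ lie within $\epsilon$ of the line $\mathbb R\omega$. No rational hyperplane contains $\omega$, so each one contains only finitely many of these vectors. We can therefore choose a basis of $\mathbb Q^m$ among them.

For such a vector $b$, put $h=\sum b_ig_i$. On $V$ we have $h=\sum(b_i-t\omega_i)g_i$ for every real $t$, so $|h|<1$ on $K_V$ when $\epsilon$ is small. Taken over all basis vectors and all equations, these polynomials have common zero set $W$. By Lemma 10 with $f=1$, the set $V$ is solvable.

*The controller.* Apply (4) to the ideal $J$ of $q\times q$ minors of $N$. For each such minor $\phi$, Cramer's rule writes $\phi I_q$ as $N$ times a polynomial matrix. After changing $Y$, we thus have $DX-NY=U$ over $\mathcal O$.

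Approximate $Y$ uniformly on $\overline{\mathbb U}^n$ by a matrix over $\mathbb Q[z]$, closely enough that $\det(DX-NY)$ is stable. Returning to the original $N$, we also have $Y(0)=0$. The controller
$$C=YX^{-1}=Y\operatorname{adj}(X)/\det X$$
is integral. Its closed-loop matrix is $\binom XY(DX-NY)^{-1}(D\ \ N)$, so it stabilizes $P$. ∎

*End of the proof of Theorem 5.* If (c) holds, Lemma 6 shows that $Z$ is solvable, with $X=1$ and $Y=0$. Theorem 8 gives (a), with $C(0)=0$. ∎

**Corollary 12.** *Let $P$ satisfy (1), with any $q$. Suppose that $W$ contains no curve $t\mapsto(\zeta_1t^{a_1},\dots,\zeta_nt^{a_n})$ with $\zeta\ne0$ special and all $a_j$ positive integers. Then $P$ has an integral stabilizing controller with $C(0)=0$.*

*Proof.* The first nonconstant leg of a staircase in $W$ ending at a nonzero special point would give such a curve. So the only special point of each $W_\tau$ is $0$. By Lemma 2, $K_Z=\{0\}$. Since $D(0)=I_q$, the matrix $D$ has a logarithm near $0$, and $Z$ is solvable. ∎

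The hypothesis forces $P$ to have full row rank. Plants of full column rank are handled by transposition. For $n=1$ it holds for every plant of full row rank, which recovers the existence theorem of Lee, Lee and Kim (2025).

The proof of Theorem 8 uses nonconstructive tools. Once existence is known, however, a controller can be found by search, because stability of a rational polynomial is decidable. We claim termination only, and no practical efficiency.

> **Algorithm 2: `IntegralController`**
>
> **Input:** a plant (1) over $\mathbb Q$ that passes Algorithm 1 or satisfies the hypothesis of Corollary 12.
>
> **Output:** an integral stabilizing controller.
>
> 1. Enumerate the pairs $(X,Y)$ with $X$ over $\mathbb Z[z]$, $X(0)=I_q$, $Y$ over $\mathbb Q[z]$ and $Y(0)=0$.
> 2. Return $YX^{-1}$ for the first pair such that $\det(DX-NY)$ is stable.

## 5. Examples

**A stabilizable 2D plant with no integral controller.** Put
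$$\phi(t)=(3+3t+2t^2)^2(4+3t),\qquad b(t)=198+24t^2 .$$
Expanding gives $\phi(t)-\phi(-t)=b(t)(t+t^3)$. Consider $P=N/D$ with
$$N=(z_2-z_1)(z_2+z_1^3),$$
$$D=\phi(z_1)+b(z_1)(z_2-z_1)=\phi(-z_1)+b(z_1)(z_2+z_1^3).$$
Dividing both by $D(0)=36$ gives the normalization in (1).

The two expressions for $D$ give $(D-\phi(z_1))(D-\phi(-z_1))=b(z_1)^2N$. Equivalently,
$$\phi(z_1)\phi(-z_1)=D\,\big(\phi(z_1)+\phi(-z_1)-D\big)+b(z_1)^2N .$$
The roots of $\phi$ have moduli $\sqrt{3/2}$ and $4/3$. So the left side is a stable polynomial in the zero-dimensional ideal $\langle D,N\rangle$, and $P$ is stabilizable.

The staircases $t\mapsto(it,it)$ and $t\mapsto(it,it^3)$ lie in $W$ and end at $(i,i)$. Along the first,
$$D=\phi(it)=(3-2t^2+3it)^2(4+3it).$$
Each of the three factors stays in the first quadrant, and $\phi(i)=-50$. Hence the argument of $D$ increases by $\pi$. Along the second, $D=\phi(-it)$, and its argument decreases by $\pi$. Condition (3) fails, so no integral controller of any order stabilizes $P$.

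**The obstruction is arithmetic.** Keep $D$, and replace $N$ by
$$N_c=(z_2-z_1)(z_2+cz_1^3),$$
with $c>1$ close to 1. The plant remains stabilizable. The two arcs above, divided by $\sqrt c$, form a loop in its zero set, and $D$ still winds once along this loop. So no controller with a stable denominator stabilizes it.

However, the only special point on the curve $z_2=-cz_1^3$ is the origin. Every staircase in $W$ ending at a special point therefore lies in the diagonal disc, where $D=\phi(z_1)$ has a logarithm. By Theorem 5, the plant $N_c/D$ has an integral stabilizing controller for every such $c$, although its limit at $c=1$ has none.
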